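# How Much Do the Rows Help? Minimax Rates for Segmenting Gaussian Matrix-valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2020) segments the columns of a $p\times q$ matrix-valued time series into uncorrelated groups, with error bounds that are at best root-$n$ and do not improve with $p$. We determine how much the rows can contribute. We consider mixing Gaussian series with a well-conditioned covariance, an orthogonal transformation, groups of at most $l$ colum, and a separation $\tau$ measured through all row cross-covariances. Suppose that $\log(pq)$ is small relative to a power of $n$, $\log q$ is small relative to $p$, $\tau$ is small and $2l$ divides $q$. Then the minimax average squared error is of order $\min\{1,\,q/(np\tau^2)+ql/(n^2\tau^4)\}$, up to a factor $\log(1/\tau)$. In this class the root-$n$ rate can therefore be improved to $n$, and no further. For two columns, independent observations and covariances near the identity, we find the exact constant. We also obtain the rate under Gao's sparsity assumption with a fixed radius. If the rows are mixed by an arbitrary invertible matrix, the upper bound survives while $p$ is below a small multiple of $nq$, but consistency is impossible for $p\ge2nq$. The general estimator uses an exhaustive search.

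## 1 Introduction

Many economic and scientific records deliver a matrix at each time point, and a joint dynamic model for all entries has too many parameters. One remedy is to look for a representation
$$Y_t=BW_tA^\top,\qquad t=1,\dots,n,\tag{1.1}$$
in which the latent $p\times q$ matrix $W_t$ consists of blocks that are uncorrelated at all lags. Every row carries information on the same $A$, so one might expect an effective sample size of $np$. However, the number of unknown covariances between rows grows as $p^2$. It is not clear which effect prevails.

For vector series, segmentation by eigenanalysis is due to Chang, Guo and Yao (2018). Gao (2020) extended it to (1.1) by treating the columns first and the rows afterwards. His squared error bound is of order $1/n$ in fixed dimensions. When $A$ is $\ell_\iota$-sparse, its leading term is $(n^{-1}\log q)^{1-\iota}$ times factors involving the sparsity, the group size and an eigengap. Han et al. (2024) obtained rates that correspond to a vector series of dimension $\max(p,q)$. Related methods appear in Virta and Nordhausen (2017). We know of no minimax theory for this problem.

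For independent data, Auddy and Yuan (2023) found the minimax rate of independent component analysis, and Vu and Lei (2013) studied sparse principal subspaces. The closest result is that of Bi et al. (2026) on Gaussian sources observed in several environments. Their model corresponds to independent rows and groups of size one. For well separated sources they obtain the parametric rate $q/(np)$ once $n$ exceeds a multiple of $q+\log(np)$.

In this paper the dependence between the rows is unknown. For Gaussian series, under the assumptions of Sections 2 and 3, we show that the error is governed by
$$\epsilon=\frac1{np\tau^2}+\frac{l}{n^2\tau^4},\tag{1.2}$$
where $l$ bounds the group sizes and $\tau$ measures the separation. The rows act as replicates until $p$ reaches $n\tau^2/l$, and further rows do not improve the rate. Our upper bounds assume more about the distribution than Gao does, and they concern the average rather than the largest error. They need neither an eigengap nor sparsity.

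Second-order terms of this kind are familiar from quadratic functionals (Bickel and Ritov, 1988), many instruments (Bekker, 1994) and covariance testing (Cai and Ma, 2013). Here both terms of the lower bound come from one information inequality for the matrix $t$ distribution of Dickey (1967), given in Lemma 1.

Section 2 describes the model and the estimator, and Section 3 gives the minimax results. Section 4 allows an arbitrary row transformation. Proofs are in the Appendix. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $[M,M']=MM'-M'M$.

## 2 Methodology

### 2.1 Setting

As in the first step of Gao's procedure, let
$$Y_t=X_tA^\top,\qquad A=(A_1,\dots,A_{q_1}),\tag{2.1}$$
where $A_j$ has $l_j$ columns. For $i\ne j$, all entries of $Y_tA_i$ are uncorrelated with all entries of $Y_{t'}A_j$, for every $t,t'$. We take $A$ to be orthogonal, as it is after Gao's standardization. The numbers $q_1$ and $l_j$ are unknown.

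**Definition 1.** A *segmentation* is a set of mutually orthogonal projections with sum $I_q$. The true one is $\mathcal P=\{P_j=A_jA_j^\top\}$. For two segmentations put
$$L(\mathcal Q,\mathcal Q')=\min\sum_{j=1}^q\|Q_j-Q_j'\|_F^2=2q-2\max\sum_{j=1}^q\operatorname{tr}(Q_jQ_j'),$$
where both are padded with zero matrices to length $q$ and we optimize over orderings. The loss of an estimator is $\bar D^2=L(\widehat{\mathcal P},\mathcal P)/(2q)\in[0,1]$.

The function $\sqrt L$ is a metric. When the matched groups have equal sizes, $\bar D^2$ is the average of Gao's squared subspace distances with weights $l_j/q$.

Fix $K\ge4$, $K'>0$, $r\in(0,1]$ and a lag $k_0\ge1$. Let $\Sigma_{ab}(k)$ be the $q\times q$ covariance between row $a$ of $Y_{t+k}$ and row $b$ of $Y_t$.

**Assumption 1.** $\operatorname{Vec}(Y_t)$ is a centred stationary Gaussian process. Its covariance matrix has eigenvalues in $[1/K,K]$, and its $\alpha$-mixing coefficients satisfy $\alpha(k)\le\exp(-K'k^r)$ for $k\ge1$.

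**Assumption 2.** For every symmetric $q\times q$ matrix $H$,
$$\frac1p\sum_{k=0}^{k_0}\sum_{a,b=1}^p\|[H,\Sigma_{ab}(k)]\|_F^2\ \ge\ \tau^2\min_{\gamma\in\mathbb R^{q_1}}\Big\|H-\sum_j\gamma_jP_j\Big\|_F^2 .$$

Some bound on the covariance is needed for a gain in $p$, since otherwise all rows could be equal. Assumption 2 makes $\mathcal P$ the unique finest segmentation. Its quadratic form is the one used for block diagonalization by Maehara and Murota (2011).

**Remark 1.** Gao standardizes so that $\bar\Sigma(0)=I_q$, where $\bar\Sigma(k)=p^{-1}\sum_a\Sigma_{aa}(k)$. He then uses the gap $\varpi$ between the eigenvalues of $W=\sum_{k=0}^{k_0}\bar\Sigma(k)\bar\Sigma(k)^\top$ that belong to different groups. Since $\|\bar\Sigma(k)\|_2\le1$, we have $\|[H,W]\|_F\le2\sum_{k=1}^{k_0}\|[H,\bar\Sigma(k)]\|_F$. For groups of size one, Jensen's inequality then gives Assumption 2 with $\tau=\varpi/(2\sqrt{k_0})$.

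The spectrum of $W$ lies in $[1,1+k_0]$, so $\varpi\le k_0/(q_1-1)$. In contrast, $\tau$ can stay constant with exponentially many groups in $p$; see Lemma 5.

### 2.2 Estimation

Stack $Y_t,\dots,Y_{t+k_0}$ into a $\bar p\times q$ matrix $Z_t$, where $\bar p=(k_0+1)p$. Put $\Gamma=\operatorname{Var}(\operatorname{Vec}Z_t)$, $\tilde H=H\otimes I_{\bar p}$ and $m=\lfloor n/7\rfloor$. Let $[M]_\omega$ be $M$ with its singular values truncated at $\omega=C_1\sqrt{n+pl}$, for a large constant $C_1$. Define
$$g(\mathcal Q,\mathcal Q')=\min\{L(\mathcal Q'',\mathcal Q'):\mathcal Q''\text{ is obtained by merging groups of }\mathcal Q\},$$
where $\mathcal Q''=\mathcal Q$ is allowed. Let $\mathcal N$ be a deterministic finite net of segmentations with ranks at most $l$; the nets are specified in the proofs.

**Step 1.** Let $U$ have columns $\operatorname{Vec}Z_t$ for $2m<t\le3m$. Let $\hat\Gamma_2$ be the average of $\operatorname{Vec}Z_t(\operatorname{Vec}Z_t)^\top$ over $5m<t\le6m$.

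**Step 2.** For a segmentation $\mathcal Q$, compute
$$S_{\mathcal Q}=\frac1m\sum_j[\tilde Q_jU]_\omega[\tilde Q_jU]_\omega^\top,\qquad \hat F(\mathcal Q)=\frac1p\langle S_{\mathcal Q},\hat\Gamma_2\rangle .$$

**Step 3.** Choose $\widehat{\mathcal P}\in\arg\min_{\mathcal Q\in\mathcal N}\max_{\mathcal Q'\in\mathcal N}T(\mathcal Q,\mathcal Q')$, where
$$T(\mathcal Q,\mathcal Q')=\hat F(\mathcal Q')-\hat F(\mathcal Q)+\frac{\tau^2}{20}\{g(\mathcal Q,\mathcal Q')-g(\mathcal Q',\mathcal Q)\}.$$

Here $\hat F$ is a block version of the criterion of Belouchrani et al. (1997). Sample splitting removes its bias, as in Bi et al. (2026), and truncation controls its tails. The last term of $T$ favours finer segmentations. It uses a version for projections of the partition distance of van Dongen (2000). The min–max selection follows Baraud, Birgé and Sart (2017). The procedure uses $l$ and $\tau$, and we do not claim that it is computationally efficient.

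## 3 Theoretical properties

Let $\mathcal C(l,\tau)$ be the class of laws satisfying (2.1), $\max_jl_j\le l$ and Assumptions 1–2. For a class $\mathcal C$ put $\mathfrak R(\mathcal C)=\inf_{\widehat{\mathcal P}}\sup_{\mathcal C}E\bar D^2$. Unless stated otherwise, the positive constants $c,C$ depend only on $K,K',r,k_0$. The general upper and lower bounds use, respectively, the conditions
$$\tau\le1,\qquad n\ge7(k_0+1),\qquad \log(pq)\le\min(1,K'/14)\,n^r,\tag{U}$$
$$\tau\le c_0,\qquad q\ge2,\qquad \log q\le c_0p,\tag{L}$$
where $c_0$ is a small absolute constant.

### 3.1 Asymptotic properties when $q=2$ and $n,p\to\infty$

Let $A$ be the rotation through $\theta$. Let the $X_t$ be i.i.d., with independent columns $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. Denote by $\mathcal C_2(\tau,\delta)$ the class in which
$$\|\Sigma_j-I_p\|_2\le\delta\quad(j=1,2),\qquad\|\Sigma_1-\Sigma_2\|_F^2\ge p\tau^2 .$$
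Combine the two columns of $Y_t$ into $z_t=y_1^t+\mathrm i\,y_2^t$ and set
$$\hat\theta=\tfrac14\arg\sum_{t\ne t'}(z_t^\top z_{t'})^2,\tag{3.1}$$
with no complex conjugation. This is a pairwise analogue of the fourth-power phase estimator of Viterbi and Viterbi (1983).

**Theorem 1.** *If $\delta\to0$, $\tau=o(\delta)$, $n\tau^2\to\infty$ and $\log n=o(p)$, then*
$$\mathfrak R\{\mathcal C_2(\tau,\delta)\}=\{1+o(1)\}\Big(\frac1{np\tau^2}+\frac2{n^2\tau^4}\Big),$$
*and (3.1) attains this risk.*

To first order, the first term is the Cramér–Rao bound for known $\Sigma_1,\Sigma_2$ at separation $\tau$. The second is the price of not knowing them. Two positive definite matrices are simultaneously diagonalizable by congruence, so every law in this class satisfies (1.1) with $2p$ independent latent entries. Hence knowing that the rows can also be segmented does not remove the second term.

### 3.2 Minimax rates without sparsity

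**Theorem 2.** *(i) Under (U), the estimator of Section 2.2 satisfies*
$$\sup_{\mathcal C(l,\tau)}E\bar D^2\le Cq\epsilon\log(e/\tau).$$

*(ii) Under (L), if $2l$ divides $q$, then $\mathfrak R\{\mathcal C(l,\tau)\}\ge c\min(1,q\epsilon)$.*

For fixed $\tau$ the two bounds determine the order in $n,p,q$ and $l$. In particular, for fixed $q$ and $p\ge n$, the optimal error $\bar D$ has order $1/n$. We do not know whether the factor $\log(e/\tau)$ can be removed.

### 3.3 Minimax rates when $\log q$ may grow as a power of $n$

**Assumption 3.** Every row and every column of $A$ satisfies $\sum|a_{ij}|^\iota\le s$, where $\iota\in[0,1)$ and $0^0=0$.

This is Gao's sparsity assumption. Let $\mathcal C(l,\tau,\iota,s)$ be the corresponding subclass.

**Theorem 3.** *Fix $l,\tau,\iota$ and $s\ge2$. If (U) and (L) hold, $q\ge n^3$ and $n$ is large, then*
$$\mathfrak R\{\mathcal C(l,\tau,\iota,s)\}\asymp\Big\{\frac{\log q}{n\min(n,p)}\Big\}^{1-\iota/2},$$
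*with constants that also depend on the fixed parameters.*

**Remark 2.** The laws used in the lower bounds of Theorems 2 and 3 are serially independent, and they satisfy the covariance and separation bounds with slack. Filter group $j$ as $X_t^{(j)}+\beta_jX_{t-1}^{(j)}$, with small distinct $\beta_j>0$. This makes $\varpi$ positive and changes the law of the sample arbitrarily little. The lower bounds therefore persist under Gao's condition $\varpi>0$. We do not claim them when $\varpi$ is bounded away from zero, which is possible only for boundedly many groups.

## 4 Segmenting under an arbitrary row transformation

In (1.1), the columns are segmented while $B$ is still unknown, and $B$ need not be well conditioned. Let $\mathcal C_B(l,\tau)$ consist of the laws of $BY_t$, where $Y_t$ has a law in $\mathcal C(l,\tau)$ and $B$ is any invertible matrix. The target $\mathcal P$ is unchanged and remains identifiable.

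**Theorem 4.** *(i) Under (U), if $p\le cnq$, then $\mathfrak R\{\mathcal C_B(l,\tau)\}\le Cq\epsilon\log(e/\tau)$.*

*(ii) Under (L), if $p\ge2nq$, then $\mathfrak R\{\mathcal C_B(l,\tau)\}\ge1/12$.*

Theorem 2(ii) also applies to this larger class. So for fixed $l$ and $\tau$, under these conditions and while $q\epsilon\le1$, the risk has three phases. It is of order $q/(np)$ for $p\le\min(n,cnq)$, of order $q/n^2$ for $n\le p\le cnq$, and of order one for $p\ge2nq$.

## Appendix: Proofs

We use the following standard facts, in which $\zeta$ is a standard Gaussian vector.

**(F1)** If $f$ is 1-Lipschitz, then $P\{f(\zeta)>Ef(\zeta)+\sqrt{2x}\}\le e^{-x}$. A centred Gaussian $d\times\nu$ matrix with covariance at most the identity has expected operator norm at most $\sqrt d+\sqrt\nu$. If it is standard and $d\le\nu$, its singular values lie within $2\sqrt d$ of $\sqrt\nu$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001).

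**(F2)** We have $|\zeta^\top M\zeta-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|_2x)$ with probability at least $1-2e^{-x}$ (Hanson–Wright). A polynomial $f(\zeta)$ of degree at most four satisfies $Ef^4\le C(Ef^2)^2$ (hypercontractivity).

**(F3)** Let $T_a$ be independent positive semidefinite $D\times D$ matrices with $\|T_a\|_2\le b$ and $\sum ET_a\succeq\mu I$. Then $\sum T_a\succeq\mu I/2$ with probability at least $1-De^{-\mu/(8b)}$ (Tropp, 2012).

**(F4)** The maximal correlation between two jointly Gaussian families is at most $2\pi$ times their $\alpha$-mixing coefficient (Kolmogorov and Rozanov, 1960).

**The prior.** Suppose that $l$ divides $q$. Put $d=pl$, take an integer $\nu\ge d+2$, and set $\lambda=\nu-d-1$ and $N=\nu+n$. Let $G_j$ be independent standard Gaussian $d\times\nu$ matrices. Put $\Omega_j=G_jG_j^\top/\lambda$ and $\Sigma_j=\Omega_j^{-1}$, so that $E\Sigma_j=I_d$.

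Given these matrices, let the vectorized groups $\operatorname{Vec}X_t^{(j)}$ be $N(0,\Sigma_j)$, independently over $j$ and $t$. Write $\mathbb P_A$ for the marginal law of $Y_1,\dots,Y_n$.

**Lemma 1.** *If $A$ is orthogonal and its $l\times l$ diagonal blocks are $A_{ii}=\sqrt{1-w_i}\,I_l$, then*
$$\mathrm{KL}(\mathbb P_A\|\mathbb P_I)\le J\sum_iw_i,\qquad J=\frac{nd(nd+N)}{2\lambda N}.$$

**Proof.** Collect the $i$th vectorized column groups of $X_t$ and $Y_t$ in $d\times n$ matrices $\mathbf X_i$ and $\mathbf Y_i$. By Wishart conjugacy, the $\mathbf X_i$ are independent with density proportional to $\det(\lambda I+\mathbf X^\top\mathbf X)^{-N/2}$, and
$$E(\Omega_i\mid\mathbf X_i)=N(\lambda I+\mathbf X_i\mathbf X_i^\top)^{-1}.\tag{A.1}$$
The map from $X$ to $Y$ preserves volume. So the divergence equals $(N/2)\sum_ie_i$, where
$$e_i=E\log\det(\lambda I+\mathbf Y_i^\top\mathbf Y_i)-E\log\det(\lambda I+\mathbf X_i^\top\mathbf X_i).$$

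Given the $\Sigma_j$, the columns of $\mathbf Y_i$ are i.i.d. Gaussian with covariance $\Sigma_i'=\sum_j(A_{ij}\otimes I_p)\Sigma_j(A_{ij}\otimes I_p)^\top$. Orthogonality gives $E(\Sigma_i'-\Sigma_i\mid\Sigma_i)=w_i(I-\Sigma_i)$.

Let $G$ be an independent standard Gaussian $d\times n$ matrix, and put $\mathbf X=\Sigma_i^{1/2}G$. The function $\Sigma\mapsto\log\det(\lambda I+G^\top\Sigma G)$ is concave. Bounding it by its tangent at $\Sigma_i$, and then using (A.1), gives
$$e_i\le w_iE\operatorname{tr}\{(\lambda I+\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top(\Omega_i-I)\mathbf X\}=w_iE\Big\{\frac N\lambda\operatorname{tr}(\Psi-\Psi^2)-\operatorname{tr}\Psi\Big\}.$$
Here
$$\Psi=I-(I+\mathbf X^\top\mathbf X/\lambda)^{-1}=G^\top(GG^\top+G_iG_i^\top)^{-1}G.$$

Thus $\Psi$ is the $n\times n$ corner of the projection $\Pi$ onto the row space of $(G,G_i)$, which is uniformly distributed with rank $d$ in $\mathbb R^N$. Hence $E\operatorname{tr}\Psi=nd/N$. Since $\Pi_{11}$ is Beta$(d/2,(N-d)/2)$,
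$$E\operatorname{tr}(\Psi-\Psi^2)=n\nu E\Pi_{12}^2=\frac{n\nu\, d(N-d)}{N(N-1)(N+2)}\le\frac{n\nu\, d(N-d)}{N^3}.$$
The identity $\nu(N-d)-\lambda N=nd+N$ now gives $Ne_i/2\le Jw_i$. $\Box$

**Proof of Theorem 1.** Put $v=1/(np\tau^2)+2/(n^2\tau^4)$, which tends to zero. If $\psi\in[-\pi/4,\pi/4]$ equals $\hat\theta-\theta$ modulo $\pi/2$, then $\bar D^2=\sin^2\psi$.

*Upper bound.* By equivariance take $\theta=0$, so that $z=x_1+\mathrm ix_2$. Put $\Delta=\Sigma_1-\Sigma_2=Ezz^\top$. Let $w$ be the U-statistic with kernel $h=(z^\top z')^2$, divided by $\|\Delta\|_F^2$. Then $Ew=1$ and $\psi=\arg(w)/4$.

We have $E(\operatorname{Im}h\mid z)=2x_1^\top\Delta x_2$, whose variance is at most $4(1+\delta)^2\|\Delta\|_F^2$. Given $z'$, the real and imaginary parts of $z^\top z'$ are jointly Gaussian. Their variances are at most $(1+\delta)\|z'\|_2^2$, and their covariance is $x_1'^\top\Delta x_2'$. Hence $E(\operatorname{Im}h)^2\le\{16+o(1)\}p^2$. Hoeffding's variance formula gives
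$$E(\operatorname{Im}w)^2\le\{1+o(1)\}\Big(\frac{16}{n\|\Delta\|_F^2}+\frac{32p^2}{n^2\|\Delta\|_F^4}\Big)\le\{16+o(1)\}v .$$
Likewise, $\operatorname{Var}(z^\top\Delta z)=O(\|\Delta\|_F^2)$ and $E|h|^2=O(p^2)$ give $E|w-1|^2=O(v)$. So $E|w-1|^4=O(v^2)$ by (F2). For each $\gamma>0$ and all complex $w$,
$$(\arg w)^2\le(1+\gamma)(\operatorname{Im}w)^2+C_\gamma|w-1|^4.$$
Therefore $E\psi^2\le\{1+o(1)\}v$, uniformly over the class.

*Lower bound.* The one-group segmentation has loss $1/2\ge\sin^2\psi$, so it suffices to consider estimators of the angle. Fix $\gamma\in(0,1)$, and use the prior with $l=1$ and $\nu=\lfloor2(1-\gamma)p/\tau^2\rfloor$. By (F1), both $\|\Omega_j-I\|_2\le C_\gamma\tau$ except with probability $4e^{-p/2}$.

In each row of $G_1G_1^\top-G_2G_2^\top$, the off-diagonal sum of squares is a product of independent $\chi^2_{2\nu}$ and $\chi^2_{p-1}$ variables. So, except with probability $O(e^{-c_\gamma p})$,
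$$\|\Omega_1-\Omega_2\|_F^2\ge(1-\gamma/2)\,2p^2/\nu .$$
Since $\Omega_1-\Omega_2=-\Omega_1\Delta\Omega_2$, the prior leaves $\mathcal C_2(\tau,\delta)$ with probability $O(e^{-c_\gamma p})=o(v)$.

Let $f_\theta$ be the marginal density, which is positive and smooth. Its Fisher information $\mathcal I$ does not depend on $\theta$. Lemma 1 gives $\mathrm{KL}(f_\theta\|f_0)\le2J\sin^2\theta$ for small $\theta$. Fatou's lemma, applied to $\theta^{-2}\{f_\theta\log(f_\theta/f_0)-f_\theta+f_0\}\ge0$, yields $\mathcal I\le4J$.

Draw $\theta$ uniformly from the circle, and let $\rho$ be the Bayes risk of an estimator. As in the van Trees inequality, integration by parts gives
$$1-8\rho\le E\cos4\psi=E\{\tfrac14\sin(4\psi)\,\partial_\theta\log f_\theta\}\le\sqrt{4J\rho}.$$
Here $\lambda\sim\nu$ and $N=o(np)$, so $1/(4J)\sim\nu(\nu+n)/(2n^2p^2)\to0$. It follows that $\rho\ge\{(1-\gamma)^2-o(1)\}v$. Subtract the prior mass outside the class, and let $\gamma\to0$. $\Box$

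**Lemma 2.** *The function $g$ satisfies:*

*(a) $g(\mathcal Q,\mathcal Q')\le L(\mathcal Q,\mathcal Q')\le g(\mathcal Q,\mathcal Q')+g(\mathcal Q',\mathcal Q)$;*

*(b) $g(\mathcal Q,\mathcal Q'')\le2g(\mathcal Q,\mathcal Q')+2g(\mathcal Q',\mathcal Q'')$;*

*(c) $\sum_j\min_\gamma\|Q_j'-\sum_i\gamma_iQ_i\|_F^2\ge g(\mathcal Q,\mathcal Q')/2$.*

**Proof.** The table $t_{ij}=\operatorname{tr}(Q_iQ_j')\ge0$ has margins $\operatorname{tr}Q_i$ and $\operatorname{tr}Q_j'$, and $g(\mathcal Q,\mathcal Q')=2q-2\sum_i\max_jt_{ij}$.

The first inequality in (a) is immediate. For the second, mark one largest cell in each row and one in each column. The cells marked twice form a matching, and the mass outside it is at most $\{g(\mathcal Q,\mathcal Q')+g(\mathcal Q',\mathcal Q)\}/2$.

Merging two matched segmentations by the same rule only adds nonnegative traces, so it cannot increase $L$. Hence $\sqrt g$ inherits the triangle inequality from $\sqrt L$, which gives (b).

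The left side of (c) equals $q-\sum_{i,j}t_{ij}^2/\operatorname{tr}Q_i\ge q-\sum_i\max_jt_{ij}$. $\Box$

**Reductions for the upper bounds.** Assume (U). By (F4), the covariance of any stretch of the series has operator norm at most $C$, and so does that of $\operatorname{Vec}U$.

The time intervals $(0,m]$, $(2m,4m]$ and $(5m,7m]$ are at least $m$ apart. Across each gap there are at most $npq$ canonical correlations $\rho_i$, each at most $2\pi e^{-K'm^r}$. The divergence from independence is $-\frac12\sum\log(1-\rho_i^2)$. By Pinsker's inequality, making the three stretches independent changes their law by at most
$$C\sqrt{npq}\,e^{-K'm^r}\le C/n^2$$
in total variation. We therefore treat them as independent, at a cost of $C/n^2$ in the risk.

Put $\hat\Gamma_1=UU^\top/m$. For fixed $M$ and $i=1,2$, we have $\operatorname{Var}\langle M,\hat\Gamma_i\rangle\le C\|M\|_F^2/n$. By (F2), with probability at least $1-2e^{-x}$,
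$$|\langle M,\hat\Gamma_i-\Gamma\rangle|\le C\big(\|M\|_F\sqrt{x/n}+\|M\|_2\,x/n\big).\tag{A.2}$$

The map $\mathcal E_{\mathcal Q}M=\sum_j\tilde Q_jM\tilde Q_j$ is an orthogonal projection on matrices, and $\mathcal E_{\mathcal P}\Gamma=\Gamma$. Define
$$R(\mathcal Q)=\frac1p\|\Gamma-\mathcal E_{\mathcal Q}\Gamma\|_F^2=\frac1{2p}\sum_j\|[\tilde Q_j,\Gamma]\|_F^2,\qquad \xi(\mathcal Q)=\hat F(\mathcal Q)-\hat F(\mathcal P)+R(\mathcal Q).$$
Assumption 2, Lemma 2(c) and the identity $[\tilde Q_j,\Gamma]=[\tilde Q_j-\tilde P_j,\Gamma]$ give
$$\tau^2g(\mathcal P,\mathcal Q)/4\le R(\mathcal Q)\le CL(\mathcal P,\mathcal Q).\tag{A.3}$$

**Lemma 3.** *Let $\mathcal Q$ have ranks at most $l$, and write $R=R(\mathcal Q)$ and $L=L(\mathcal P,\mathcal Q)$. For $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|\xi(\mathcal Q)|\le R/2+\tau^2L/160+C_2\tau^2\epsilon x .$$

**Proof.** Put $\mathcal D=\mathcal E_{\mathcal Q}-\mathcal E_{\mathcal P}$, $M=S_{\mathcal Q}-S_{\mathcal P}$ and $V_{\mathcal Q}=\mathcal E_{\mathcal Q}\hat\Gamma_1-S_{\mathcal Q}\succeq0$. Then
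$$p\,\xi(\mathcal Q)=\langle\mathcal D\Gamma,\hat\Gamma_1-\Gamma\rangle+\langle V_{\mathcal P}-V_{\mathcal Q},\Gamma\rangle+\langle M,\hat\Gamma_2-\Gamma\rangle=I_1+I_2+I_3 .$$
Each random bound below fails with probability at most $Ce^{-x}$.

*The term $I_1$.* Since $\|\mathcal D\Gamma\|_F^2=pR$ and $\|\mathcal D\Gamma\|_2\le C$, (A.2) gives $|I_1|\le C(\sqrt{pRx/n}+x/n)$.

*The term $I_2$.* Let $\sigma_{ju}$ be the singular values of $\tilde Q_jU$, and put $h^2=\sum_{j,u}(\sigma_{ju}-\omega/2)_+^2$. Then
$$\operatorname{tr}V_{\mathcal Q}=\frac1m\sum_{j,u}(\sigma_{ju}^2-\omega^2)_+\le\frac{4h^2}m .$$
The number $h$ is the Frobenius distance from $U$ to $\{U':\max_j\|\tilde Q_jU'\|_2\le\omega/2\}$, so it is 1-Lipschitz in $U$. For large $C_1$, (F1) gives $E\|\tilde Q_jU\|_2\le\omega/4$. As $\log q\le n$, it follows that $Eh^2\le Cqm\,e^{-c\omega^2}\le1$. Hence $E\operatorname{tr}V_{\mathcal Q}\le4/m$, and $h^2\le Cx$ by (F1). The same holds for $\mathcal P$, so $|I_2|\le Cx/n$.

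*The term $I_3$.* Match the groups optimally, and let $l_j'=\operatorname{tr}Q_j$ and $t_j=\operatorname{tr}(P_jQ_j)$. As an operator on matrices, $\mathcal D$ has squared Hilbert–Schmidt norm at most
$$\bar p^2\sum_j(l_j^2+l_j'^2-2t_j^2)\le2l\bar p^2\sum_j(l_j+l_j'-2t_j)=2l\bar p^2L .$$
Summing the variance bound over an orthonormal basis gives $E\|\mathcal D(\hat\Gamma_1-\Gamma)\|_F^2\le Cp^2lL/n$. Since $M=\mathcal D\hat\Gamma_1-V_{\mathcal Q}+V_{\mathcal P}$,
$$E\|M\|_F\le\sqrt{pR}+Cp\sqrt{lL/n}+8/m .$$

Truncation is the metric projection onto a convex set, so it is 1-Lipschitz. The summands of $S_{\mathcal Q}$ have orthogonal ranges. Hence $U\mapsto S_{\mathcal Q}$ is $(2\omega/m)$-Lipschitz, and (F1) gives $\|M\|_F\le E\|M\|_F+C\omega\sqrt x/n$. Also $\|M\|_2\le\omega^2/m$. Now apply (A.2) to $I_3$, conditionally on $U$.

Collecting the three terms, and using $\omega\ge\sqrt n$, we obtain
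$$|\xi(\mathcal Q)|\le C\Big\{\sqrt{\frac{Rx}{np}}+\frac{\sqrt{lLx}}n+x\Big(\frac1{np}+\frac l{n^2}\Big)\Big\}.$$
The arithmetic–geometric mean inequality and $\tau\le1$ finish the proof. $\Box$

**Lemma 4.** *Suppose that some $\mathcal P_0\in\mathcal N$ has $L(\mathcal P,\mathcal P_0)\le\eta^2$, and that for some $V\ge1$,*
$$\sum_{\mathcal Q\in\mathcal N}\exp\{-L(\mathcal P,\mathcal Q)/(160C_2\epsilon)\}\le e^V.$$
*Then $E\bar D^2\le C\{(\eta^2/\tau^2+\epsilon V)/q+n^{-2}\}$.*

**Proof.** Let $y>0$. Apply Lemma 3 with $x=V+y+L/(160C_2\epsilon)$ and take a union bound. With probability at least $1-Ce^{-y}$, every $\mathcal Q\in\mathcal N$ satisfies
$$|\xi(\mathcal Q)|\le R/2+\tau^2L/80+C_2\tau^2\epsilon(V+y).$$

Write $a=g(\mathcal P,\mathcal Q)$ and $b=g(\mathcal Q,\mathcal P)$. Lemma 2 gives $L\le a+b$, $g(\mathcal P_0,\mathcal Q)\le2a+2\eta^2$ and $g(\mathcal Q,\mathcal P_0)\ge b/2-\eta^2$. With $\Delta=C\{\eta^2+\tau^2\epsilon(V+y)\}$, (A.3) then yields
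$$T(\mathcal P_0,\mathcal Q)\le-\frac{\tau^2a}8+\frac{\tau^2L}{80}+\frac{\tau^2}{20}\Big(2a-\frac b2\Big)+\Delta\le-\frac{\tau^2L}{80}+\Delta .$$

The definition of $\widehat{\mathcal P}$ implies $T(\widehat{\mathcal P},\mathcal P_0)\le\Delta$. Since $T$ is antisymmetric, $L(\mathcal P,\widehat{\mathcal P})\le160\Delta/\tau^2$. Integrate over $y$ and add the cost of independence. $\Box$

**Lemma 5.** *Suppose that $l$ divides $q\ge2$, $\tau\le2c_0$ and $\log q\le2c_0p$. Take $\nu=\lfloor d/(3000\tau^2)\rfloor$.*

*(a) With prior probability at least $4/5$, the law of $Y_t$ lies in $\mathcal C(l,\tau)$ for every orthogonal $A$. Moreover $J\le C(1+l/\epsilon)$.*

*(b) Let $A^1,\dots,A^M$, $M\ge2$, give segmentations with pairwise $L\ge\rho^2$, and let $\mathrm{KL}(\mathbb P_{A^u}\|\mathbb P_I)\le(\log M)/200$ for all $u$. Then every estimator has risk at least $\rho^2/(40q)$ at some law in $\mathcal C(l,\tau)$ with one of these transformations.*

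**Proof.** (a) For small $c_0$ we have $\nu\ge16d$, so $7\nu/8\le\lambda<\nu$. By (F1), all $\|\Sigma_j\|_2<4$ and $\|\Omega_j\|_2<3$, except with probability $2qe^{-p/2}$. This gives Assumption 1.

For Assumption 2 we may take $A=I$. Let $G_{j,a}$ be the $l\times\nu$ part of $G_j$ that belongs to row $a$ of the series. For rows $a\ne b$ put $\Xi_j=G_{j,a}G_{j,b}^\top/\sqrt{\nu l}$. Then $E\|\Xi_j\|_F^2=l$. Conditioning on $G_{j,b}$ and using (F1) gives $E\|\Xi_j\|_2^4\le C$.

Let $\chi_j$ be the indicator of $\|\Xi_j\|_2\le C_3$. For a large absolute $C_3$, both $E\chi_j$ and $\kappa=E\chi_j\|\Xi_j\|_F^2/l$ are at least $1/2$. By left and right orthogonal invariance, the entries of $\chi_j\Xi_j$ are centred and uncorrelated, with variance $\kappa/l$. So for any $l\times l$ matrix $H_{ij}$,
$$E\chi_i\chi_j\|H_{ij}\Xi_j-\Xi_iH_{ij}\|_F^2=\begin{cases}2\kappa(E\chi_i)\|H_{ij}\|_F^2,&i\ne j,\\ 2\kappa\{\|H_{jj}\|_F^2-(\operatorname{tr}H_{jj})^2/l\},&i=j.\end{cases}$$
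This is at least $\|H_{ij}\|_F^2/2$, where for $i=j$ we restrict to traceless matrices. The quadratic forms inside the expectation have norm at most $4C_3^2$.

Put $p'=\lfloor p/2\rfloor$. The pairs $(a,b)$ with $a\le p'<b\le2p'$ split into $p'$ perfect matchings, and the forms within one matching are independent. Apply (F3) to every matching and every $(i,j)$. Except with probability $pq^2e^{-cp}$, the matrix $\Omega=\operatorname{diag}(\Omega_j)$ satisfies, for all $H$,
$$\|[H\otimes I_p,\Omega]\|_F^2\ge\frac{\nu l}{\lambda^2}\frac{p'^2}4\,\operatorname{dist}^2(H)\ge\frac{pd}{36\nu}\operatorname{dist}^2(H).$$
Here $\operatorname{dist}^2(H)$ is the minimum in Assumption 2. Since
$$[H\otimes I_p,\Omega]=-\Omega[H\otimes I_p,\Omega^{-1}]\Omega$$
and $36\cdot81<3000$, Assumption 2 holds already with lag zero. For small $c_0$ the failure probabilities add to at most $1/5$.

Finally, $nd/\lambda\le Cn\tau^2$ and $nd/N\le\min(d,Cn\tau^2)$. Thus
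$$J\le C\{1+\min(nd\tau^2,n^2\tau^4)\}\le C(1+l/\epsilon).$$

(b) The events that the estimator has $L<\rho^2/4$ from the $u$th segmentation are disjoint. Under its own $\mathbb P_{A^u}$, one of them fails with probability at least $2/5$. This follows from Fano's inequality if $M\ge8$, and from Pinsker's inequality for two hypotheses if $M<8$. Removing the prior mass outside the class leaves probability at least $1/5$ for a loss of at least $\rho^2/(8q)$. $\Box$

**Proof of Theorem 2.** (i) Let $\mathcal N$ be a maximal $\eta$-separated set, for $\sqrt L$, of segmentations with ranks at most $l$, where $\eta^2=\tau^2q^2\epsilon$.

We count its points within distance $u\eta$ of $\mathcal P$, for $u\ge1$. Order each of them to match $\mathcal P$. There are at most $4^q$ rank sequences. For matrices of equal size with orthonormal columns, the singular value decomposition gives
$$\min_{O^\top O=I}\|A_j-A_j'O\|_F\le\|A_jA_j^\top-A_j'A_j'^\top\|_F\le2\|A_j-A_j'\|_F.\tag{A.4}$$
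So the points with a given rank sequence have bases within $2u\eta$ of a basis of one of them, and these bases are $\eta/2$-separated. A volume comparison in $\mathbb R^{q^2}$ bounds the total count by $4^q(9u)^{q^2}\le(36u)^{q^2}$.

Split the sum in Lemma 4 into shells of width $q\sqrt\epsilon=\eta/\tau$. It is at most
$$\sum_{k\ge1}\{(36k/\tau)e^{-c(k-1)^2}\}^{q^2}\le(C/\tau)^{q^2}.$$
Lemma 4 with $V=Cq^2\log(e/\tau)$ gives the result.

(ii) Put $h=q/2$. The polar factor $O$ of a standard Gaussian $h\times h$ matrix $G$ is Haar distributed, and $E(G\mid O)=\gamma O$ with $\gamma\ge c\sqrt h$. Jensen's inequality gives $Ee^{t\operatorname{tr}O}\le e^{Ct^2}$, so $P(\operatorname{tr}O\ge h/2)\le e^{-ch^2}$. A maximal packing therefore provides $M\ge\max(2,e^{ch^2})$ orthogonal matrices with pairwise $\|O-O'\|_F^2\ge h$.

For each of them and $w\le1/8$, let
$$A=\begin{pmatrix}\sqrt{1-w}\,I_h&-\sqrt w\,O^\top\\ \sqrt w\,O&\sqrt{1-w}\,I_h\end{pmatrix},$$
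with consecutive groups of size $l$. For two such matrices, $\operatorname{tr}(P_jP_j')\ge(1-2w)^2l>l/2$, so the identity matching is optimal. The $j$th block column of $P_j$ is $\sqrt{1-w}\,A_j$. Hence
$$L\ge(1-w)\|A-A'\|_F^2\ge wh .$$

Lemmas 1 and 5(a) give $\mathrm{KL}(\mathbb P_A\|\mathbb P_I)\le Cqw(1+1/\epsilon)$. With $w=c\min(1,q\epsilon)$ and $c$ small, Lemma 5(b) gives a risk of at least $w/80$. $\Box$

**Proof of Theorem 3.** Put $\theta^2=\log q/\{n\min(n,p)\}$. Then $1/n\le\theta\le1$ and $\theta^2\asymp\epsilon\log q$.

*Upper bound.* Round the entries of $A$ towards zero to multiples of $\theta$. The squared error is at most $qs\theta^{2-\iota}$, and at most $qs\theta^{-\iota}$ entries remain nonzero. For each pair of a rounded matrix and a list of group sizes that occurs in the class, put one corresponding segmentation in $\mathcal N$. By (A.4), Lemma 4 applies with
$$\eta^2=16qs\theta^{2-\iota},\qquad V=q+qs\theta^{-\iota}\log(3q^2/\theta)\ge\log|\mathcal N|.$$
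It gives a risk of at most $C\theta^{2-\iota}$.

*Lower bound.* Use groups of size one. Let $\vartheta=c_3\theta$ for a small $c_3\le1/3$, and put
$$k=\max(1,\lfloor\vartheta^{-\iota}/3\rfloor),\qquad h=\lfloor q/(2k)\rfloor .$$
Then $k\ge\vartheta^{-\iota}/6$. For large $n$, also $h\ge\sqrt q$ and $kh\ge q/4$. Let $S$ be $\vartheta$ times a $k\times k$ array of $h\times h$ permutation matrices, so that $\|S\|_2\le k\vartheta\le1/3$. Consider the orthogonal matrix
$$A=\begin{pmatrix}(I-S^\top S)^{1/2}&-S^\top\\ S&(I-SS^\top)^{1/2}\end{pmatrix}\oplus I_{q-2kh}.$$

We check Assumption 3. If $k=1$, each row and column has at most two nonzero entries. If $k\ge2$, note that the largest row or column sum of $|\cdot|^\iota$ is subadditive and submultiplicative, and is at most $1/3$ for $S$. The binomial series bounds it by $1/3+9/8<2$ for $A$.

An array is described by $k^2h$ values in $\{1,\dots,h\}$, and there are at least $(h/e)^{k^2h}$ arrays. At most $(2\sqrt h)^{k^2h}$ of them agree with a given array in more than half of the positions. So we can choose $M$ arrays that pairwise differ in at least half of the positions, with $\log M\ge k^2h(\log q)/5$ for large $n$.

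Every diagonal entry of $A$ is at least $\sqrt{8/9}>\cos(\pi/8)$. Corresponding columns of two such matrices therefore form an angle of at most $\pi/4$, and the identity matching is optimal. Hence
$$L\ge\|A-A'\|_F^2\ge2\vartheta^2k^2h\ge cq\vartheta^{2-\iota}.$$
Also $\sum_j(1-a_{jj}^2)\le2\operatorname{tr}(I-A)\le4\|S\|_F^2=4\vartheta^2k^2h$. Lemmas 1 and 5(a) bound the divergence by $Cc_3^2k^2h\log q$. For small $c_3$, Lemma 5(b) completes the proof. $\Box$

**Proof of Theorem 4.** (i) Put $S=(mq)^{-1}\sum_{t\le m}Y_tY_t^\top$. The matrix $BSB^\top$ is observable, and $ES$ has eigenvalues in $[1/K,K]$. For a fixed unit vector $u$, (F2) gives
$$|u^\top(S-ES)u|\le C\{\sqrt{x/(nq)}+x/(nq)\}$$
except with probability $2e^{-x}$. Take $x$ to be a small multiple of $nq$, and use a $1/4$-net of the sphere of size at most $9^p$. If $p\le cnq$, then $\|S-ES\|_2\le1/(2K)$ except with probability $2e^{-cnq}\le C/n^2$.

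On this event, $M=(BSB^\top)^{-1/2}B$ satisfies $M^\top M=S^{-1}$, whose eigenvalues lie in $[1/(2K),2K]$. The series $MY_t$ is observable. Since $I_q\otimes M$ commutes with $H\otimes I_p$, for fixed $M$ this series satisfies Assumptions 1–2 with $2K^2$ and $\tau/(2K)$ in place of $K$ and $\tau$. The stretches have been made independent, so we may condition on the first one. The proof of Theorem 2(i) then applies to the other two.

(ii) By Lemma 5(a), there is an i.i.d. series with $p-nq\ge p/2$ rows, groups of size one and separation $\sqrt2\,\tau$. Place $nq$ independent rows of standard Gaussian noise on top of it. For every orthogonal $A$, the resulting law of $Y_t$ lies in $\mathcal C(1,\tau)$.

Write $(Y_1,\dots,Y_n)=\binom{\mathbf N}{\mathbf Y}$. Whatever $A$ is, $\mathbf N$ is a standard Gaussian $nq\times nq$ matrix, so it is almost surely invertible. Draw
$$B=\begin{pmatrix}I&0\\ \beta G&I\end{pmatrix},$$
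where $G$ is an independent standard Gaussian matrix. The data are then $(\mathbf N,\mathbf Y+\beta G\mathbf N)$. Their total variation distance from $(\mathbf N,\beta G\mathbf N)$ is at most
$$E\min(1,\|\mathbf Y\mathbf N^{-1}\|_F/\beta),$$
which tends to zero as $\beta\to\infty$. The second law does not depend on $A$.

Compare $A=I$ with the rotation through $\pi/4$ in $\lfloor q/2\rfloor$ disjoint coordinate planes. Their segmentations have $L=2\lfloor q/2\rfloor\ge2q/3$. By the triangle inequality, the two losses of any estimate add to at least $1/6$. Letting $\beta\to\infty$ gives a minimax risk of at least $1/12$. $\Box$
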